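\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ms}{\mathrm{MS}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\geo}{\mathrm{Geo}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\uv}{\underline{v}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The cost of not knowing the best mixture\\ in multiple importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple importance sampling guards against a poor proposal by using a list of $J$ of them. For long lists this is expensive: the standard regret bound loses a factor of $J$ in variance, and each point requires $J$ density evaluations. We count every draw and every evaluation, and show that both factors can be replaced by an additive search cost. If some unknown mixture of $s$ proposals has weights bounded by one, then the minimax cost of root mean squared error $\varepsilon$ is of order $\min\{J/\varepsilon^2,\ s/\varepsilon^2+J\sqrt{s}/\varepsilon\}$, with no logarithmic factors. The upper bound comes from a finite sample oracle inequality over all mixtures, for an unbiased estimator whose only input is its budget. A second unbiased estimator attains the standard deviation of the best single proposal with leading constant one. The other proposals are arbitrary and may have infinite variance.
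\end{abstract}

\section{Introduction}

An importance sampler can be far better than plain Monte Carlo, or it can have infinite variance, and it is often hard to tell in advance which will happen. It is therefore common to prepare a list of proposals $q_1,\dots,q_J$ and sample from a mixture $q_\alpha=\sum_j\alpha_jq_j$. The balance heuristic of \citet{vg} works this way. \citet{oz} add control variates and show that, with equal weights and ideal regression coefficients, the variance is at most $J$ times that of the best proposal.

\citet{ho} point out that equal weights are wasteful when $J$ is large and few proposals are useful. They prove that the variance is convex in $\alpha$ and minimize an estimate of it from a pilot sample. They leave a full study of adaptive strategies open.

Two obstacles remain for long lists. First, a proposal can look excellent in a pilot sample because the pilot missed the region where it fails. Second, evaluating $q_\alpha$ takes $J$ density evaluations when all weights are kept positive, as they are in that method. Even with the optimal $\alpha$ in hand, error $\varepsilon$ then costs on the order of $J/\varepsilon^2$ operations. With equal weights the guarantee is $J^2/\varepsilon^2$.

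In this paper we determine what it costs not to know the best mixture. Suppose that some mixture of $s$ proposals has importance weights bounded by one. We show that the number of draws and evaluations needed for a small root mean squared error $\varepsilon$ is, up to universal constants,
\begin{equation}\label{eq:complexity}
\min\Bigl\{\frac{J}{\varepsilon^2},\ \frac{s}{\varepsilon^2}+\frac{J\sqrt s}{\varepsilon}\Bigr\}.
\end{equation}
The term $s/\varepsilon^2$ must be paid even by a user who is told the mixture. The length of the list enters only through the search term $J\sqrt s/\varepsilon$. Thus a list can hold about $\sqrt s/\varepsilon$ arbitrary proposals before they change the order of the cost.

The upper bound in \eqref{eq:complexity} follows from an oracle inequality that assumes neither sparsity nor bounded weights. Its benchmark is the convex mean square criterion of \citet{ho}, with each proposal clipped at the target density. For comparison with a single proposal we get more. Plain importance sampling with $n$ points from $q_j$ takes $3n$ operations and has standard deviation $\sigma_j/\sqrt n$. With $3n+O(Jk)$ operations we attain
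$$
\min_j\Bigl(\frac{\sigma_j}{\sqrt n}+90\,\frac{M_{j,k}}k\Bigr),
$$
where $M_{j,k}$ is the root mean square of the largest of $k$ absolute weights from $q_j$. Both estimators are exactly unbiased.

Section~\ref{sec:cost} defines the cost model and gives an estimator for a fixed mixture, based on the coverage algorithm of \citet{klm}. Section~\ref{sec:regret} states the main results. Section~\ref{sec:choose} describes the two adaptive estimators. Section~\ref{sec:examples} applies the bounds to a singular integrand and to a rare event. Section~\ref{sec:discussion} discusses related work and limitations, and Section~\ref{sec:proofs} has the proofs.

\section{Importance sampling and its cost}\label{sec:cost}

We want $\mu=\int f(x)p(x)\rd x$ for an integrand $f$ and a nominal density $p$. Only the product $g=fp$ matters, and it may take either sign. A \emph{problem} consists of $g$ and probability densities $q_1,\dots,q_J$, with $J\ge2$, such that
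$$
\nu=\int|g|\rd x<\infty
\quad\text{and}\quad
Q=\sum_{j=1}^Jq_j>0\ \text{ wherever } g\ne0.
$$
We write $S$ for the simplex of mixture weights and $u=(1/J,\dots,1/J)$. Integrals involving $g$ are over $\{g\neq0\}$. The letter $C$ denotes a universal constant that may change from line to line.

\begin{definition}\label{def:cost}
An \emph{operation} is a draw from one $q_j$, an evaluation of $g$ at a point already drawn, or an evaluation of one $q_j$ at such a point. An algorithm learns about the problem and the points only through the values of these evaluations. It may be adaptive and randomized. It has \emph{cost at most $N$} if its expected number of operations is at most $N$ on every problem.
\end{definition}

The weight of proposal $j$ is $w_j=g/q_j$, with $|w_j|=\infty$ where $q_j=0\ne g$. Call $q_j$ \emph{valid} if it is positive wherever $g\neq0$. For a valid proposal and independent $x_1,\dots,x_k\sim q_j$, let
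$$
\sigma_j^2=\var(w_j(x_1))
\quad\text{and}\quad
M_{j,k}^2=\e\max_{1\le i\le k}w_j(x_i)^2.
$$
Both are infinite by convention for other proposals.

The mean square of a mixture is $\ms(\alpha)=\int g^2/q_\alpha\rd x$. It ignores the work of evaluating $q_\alpha$. To account for that work we use the \emph{clipped mean square}
\begin{equation}\label{eq:W}
W(\alpha)=\int\frac{g^2}{\sum_j\alpha_j\min(q_j,|g|/\nu)}\rd x=\int|g|\,v_\alpha\rd x,
\quad
\frac1{v_\alpha}=\sum_{j=1}^J\frac{\alpha_j}{\max(|w_j|,\nu)}.
\end{equation}
Like $\ms$, it is convex in $\alpha$. We also need the pooled weight $\uv=\max(|g|/Q,\nu)$. Directly from the definitions,
\begin{equation}\label{eq:sandwich}
\uv\le v_\alpha\le \uv/\min_j\alpha_j.
\end{equation}

Clipping costs little for sparse mixtures. Let $\alpha$ have $s$ nonzero entries, and let $\alpha'$ be the average of $\alpha$ and the uniform distribution on its support. Then
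\begin{equation}\label{eq:sparse}
v_{\alpha'}\le2\max(|g|/q_\alpha,\,s\nu),
\quad\text{and so}\quad
W(\alpha')\le2\,\ms(\alpha)+2s\nu^2.
\end{equation}
Indeed, if $|w_j(x)|\le\nu$ for some $j$ in the support then $1/v_{\alpha'}\ge1/(2s\nu)$ at $x$. Otherwise $1/v_{\alpha'}\ge q_\alpha/(2|g|)$.

A fixed mixture can be used without evaluating $q_\alpha$. For a scale $c>0$ let
$$
a_j=\min(1,cq_j/|g|)\quad\text{and}\quad a_\alpha=\sum_j\alpha_ja_j .
$$
A \emph{trial} with parameters $(\alpha,c)$ draws a label $I\sim\alpha$ and a point $x\sim q_I$, and accepts $x$ with probability $\min(1,|g(x)|/(cq_I(x)))$. If $x$ is rejected then $R=0$. Otherwise the trial makes independent attempts, each of which draws $j\sim\alpha$ and succeeds with probability $a_j(x)$, and $R$ is the number of attempts up to and including the first success. No density need be evaluated twice at $x$, so a trial takes at most $3+\min(R,J)$ operations. When $g$ is the indicator of a union of sets, this is essentially the step of \citet{klm}.

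The quantity $c\,\sgn(g(x))R$ is unbiased for $\mu$. A good scale is $c=\nu$, which is unknown. The next lemma supplies a substitute.

\begin{lemma}\label{lem:scale}
For any $\alpha\in S$, one can generate at cost at most $5J$ a random $c\ge0$ with $\e c\le\nu$ and $\e\int\min(Jq_\alpha,|g|/c)\rd x\le2$.
\end{lemma}
\begin{proof}See Section~\ref{pf:scale}.\end{proof}

Generate $c$ in this way, and let $\check\mu_{\alpha,n}$ be the average of $c\,\sgn(g(x))R$ over $n$ independent trials. If $c=0$, average $g/q_\alpha$ over $n$ draws from $q_\alpha$ instead, evaluating the densities only where $g\ne0$.

\begin{lemma}\label{lem:fixed}
If $q_\alpha>0$ wherever $g\ne0$, then $\check\mu_{\alpha,n}$ is unbiased, has cost at most $5J+5n$, and satisfies $\e|\check\mu_{\alpha,n}|\le\nu$ and $\var(\check\mu_{\alpha,n})\le4W(\alpha)/n$.
\end{lemma}
\begin{proof}See Section~\ref{pf:fixed}.\end{proof}

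These two lemmas are only tools. With $\alpha=u$ they still lose a factor of $J$ when few proposals are useful. The work lies in removing that factor.

\section{Regret bounds}\label{sec:regret}

\subsection{The best single proposal}

\begin{theorem}\label{thm:single}
For all integers $n,k\ge1$, the estimator $\tilde\mu_{n,k}$ of Section~\ref{sec:tournament} is unbiased, has cost at most $3n+CJk$, and on every problem satisfies
$$
\sqrt{\var(\tilde\mu_{n,k})}\le\min_{1\le j\le J}\Bigl(\frac{\sigma_j}{\sqrt n}+90\,\frac{M_{j,k}}k\Bigr).
$$
\end{theorem}
\begin{proof}See Section~\ref{pf:single}.\end{proof}

Because $M_{j,k}\le|\mu|+\sqrt k\,\sigma_j$, the choice $n=Jk$ gives
$$
\var(\tilde\mu_{Jk,k})\le C\Bigl(\min_j\frac{\sigma_j^2}k+\frac{\mu^2}{k^2}\Bigr)
$$
at cost $O(Jk)$. By comparison, the bound $\min_j\sigma_j^2/k$ of \citet{oz} takes $J^2k$ density evaluations and assumes ideal regression coefficients.

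Usually Theorem~\ref{thm:single} is much stronger than this. Its second term is $O(1/k)$ if $w_j$ is bounded, and $O(k^{1/r-1})$ if $w_j$ has a finite moment of order $r>2$. It is $o(k^{-1/2})$ whenever $\sigma_j<\infty$. So on a fixed problem, an arbitrarily small fixed fraction of the budget spent on the search gives standard deviation $\min_j\sigma_j/\sqrt n+o(n^{-1/2})$.

A term of this kind is needed whatever the weight distribution of the good proposal.

\begin{theorem}\label{thm:everylaw}
Let $P$ be a distribution on $[0,\infty)$ with variance $\sigma^2<\infty$, and let $m_k$ be the mean of the largest of $k$ draws from $P$. For every algorithm of cost at most $Jk$, biased or not, there is a problem on which its root mean squared error is at least $m_k/(15k)$, although some valid proposal has $\sigma_j\le\sigma$ and a nonnegative weight that is stochastically no larger than $P$.
\end{theorem}
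\begin{proof}See Section~\ref{pf:everylaw}.\end{proof}

The upper bound uses the $L^2$ norm of the largest weight and the lower bound uses its $L^1$ norm. These have the same order in $k$ when $P$ is bounded or has a power law tail of index greater than $2$.

\subsection{The best mixture}

A mixture can be good when every one of its components is bad. The next result competes with all mixtures at once.

\begin{theorem}\label{thm:mixture}
For every integer $n\ge J$, the estimator $\hat\mu_n$ of Section~\ref{sec:bandit} is unbiased and has cost at most $35n$. On every problem, for all $\alpha\in S$ and $t>0$,
\begin{equation}\label{eq:mixture}
\var(\hat\mu_n)\le C\biggl(\frac{W(\alpha)}n+\frac{J^2t^2}{n^2}+\frac Jn\int_{\uv\,v_\alpha>t^2}|g|\,\uv\rd x\biggr).
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{pf:mixture}.\end{proof}

The estimator does not depend on $\alpha$ or $t$. Taking $t=n^{1/4}$ and using dominated convergence gives
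$$
\limsup_{n\to\infty}\,n\var(\hat\mu_n)\le C\inf_{\alpha\in S}W(\alpha),
$$
in which $J$ does not appear. Taking $\alpha=u$ and $t\downarrow0$ gives
\begin{equation}\label{eq:safe}
\var(\hat\mu_n)\le C\,\frac Jn\int|g|\,\uv\rd x\le 2C\,\frac Jn\inf_{\alpha\in S}\ms(\alpha)
\end{equation}
for every $n\ge J$. Up to a constant, this is the mean square bound for a user who knows the optimal mixture and spends the same budget evaluating all $J$ densities at each point.

\subsection{The minimax cost}

Let $\mathcal C_{J,s}$ be the class of problems in which $|g|\le q_\alpha$ for some $\alpha\in S$ with at most $s$ nonzero entries. Any other bound on the weights reduces to this one by scaling. Let $\mathcal R(J,s,N)$ be the infimum, over all algorithms of cost at most $N$, of the largest mean squared error on $\mathcal C_{J,s}$.

\begin{theorem}\label{thm:minimax}
For $1\le s\le J$ and $N\ge35J$, let
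$$
\rho=\min\Bigl\{\frac JN,\ \frac sN+\frac{sJ^2}{N^2}\Bigr\}.
$$
Then $\rho/C\le\mathcal R(J,s,N)\le C\rho$. The unbiased estimator $\hat\mu_{\lfloor N/35\rfloor}$ attains the upper bound for all $s$ simultaneously. The lower bound $s/(CN)$ holds even for algorithms that are told $\alpha$.
\end{theorem}
\begin{proof}See Section~\ref{pf:minimax}.\end{proof}

Solving $\rho=\varepsilon^2$ for $N$ gives \eqref{eq:complexity}. Every problem in $\mathcal C_{J,s}$ has $\inf_\alpha\ms(\alpha)\le1$. The lower bound $s/(CN)$ therefore shows that the unclipped mean square is not an attainable benchmark once density evaluations are counted.

\section{Choosing the proposal and choosing $\alpha$}\label{sec:choose}

\subsection{A tournament}\label{sec:tournament}

Sample variances alone cannot rank the proposals, because draws from $q_i$ do not reveal what $q_i$ misses. Draws from an opponent can reveal it, and a match between two proposals involves only two densities.

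Let $n'=n+2k$. For round $\ell\ge1$ define
$$
\eta_\ell=\frac1{(\ell+1)^2},\qquad
\Lambda_{\ell-1}=\prod_{r\ge\ell}\frac{1+3\eta_r}{1-2\eta_r},\qquad
\lambda_\ell=\frac{\Lambda_\ell}{1-2\eta_\ell}.
$$
Then $\Lambda_\ell\ge1$ and $\lambda_\ell(1+3\eta_\ell)=\Lambda_{\ell-1}$. The product formulas for $\sinh$ and $\sin$ give $\Lambda_0=\prod_{r\ge2}(r^2+3)/(r^2-2)<25$.

\begin{enumerate}
\item For each $j$, let $t_j$ be the largest $|w_j|$ among $k$ draws from $q_j$. Put $h_j=\min(|g|,t_jq_j)$. The truncated weight $\tilde w_j=\sgn(g)h_j/q_j$ lies in $[-t_j,t_j]$.

\item In round $\ell=1,2,\dots$, pair off the surviving proposals, with one bye if their number is odd. A match between $i$ and $j$ uses four independent averages, each of $m=k/\eta_\ell^2$ fresh terms. Let $\hat\sigma_i^2$ average $(\tilde w_i(x)-\tilde w_i(x'))^2/2$ over independent $x,x'\sim q_i$. Let $\hat d_i$ average $(h_j-h_i)_+/q_j$ over draws from $q_j$. Define $\hat\sigma_j^2$ and $\hat d_j$ symmetrically. The score of $i$ is
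$$
\hat\sigma_i/\sqrt{n'}+\lambda_\ell(\hat d_i+t_i/k),
$$
and likewise for $j$. The lower score wins, with ties broken arbitrarily.

\item Let $\hat\jmath$ be the last survivor and put $\tilde g=g-\sgn(g)h_{\hat\jmath}$. The estimate $\tilde\mu_{n,k}$ is the average of $\tilde w_{\hat\jmath}$ over $n'$ new draws from $q_{\hat\jmath}$, plus an independent copy of $\check\mu_{u,Jk}$ for the integrand $\tilde g$.
\end{enumerate}

\subsection{Sequential choice of $\alpha$}\label{sec:bandit}

A large count $R$ means that the current mixture rarely covers the point at hand, while $q_I$ does. In fact, given $I=j$, the mean of $R^2$ is comparable to $-c^{-2}\partial W/\partial\alpha_j$ when $c$ is near $\nu$. We use a truncation of $R^2$ as a reward for $q_I$ in the implicitly normalized bandit algorithm of \citet{ab}.

\begin{enumerate}
\item Let $c$ be the value of $\check\mu_{u,n}$ for the integrand $|g|$.

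\item Set $G_1=\dots=G_J=0$. For $i=1,\dots,n$, put
$$
b_i=1+\frac1J\sum_{r<i}R_r^2,\qquad
\omega_j=\frac{4Jb_i^2}{(z-G_j)^2},\qquad
\alpha^{(i)}=\frac{\omega+u}2,
$$
where $z>\max_jG_j$ is chosen to make $\sum_j\omega_j=1$. Run a trial with parameters $(\alpha^{(i)},c)$, obtaining a label $I_i$ and a count $R_i$. Add $\min(R_i^2,b_i)/\alpha^{(i)}_{I_i}$ to $G_{I_i}$.

\item Let $\hat\alpha=\frac1n\sum_i\alpha^{(i)}$. However, if $c=0$, or as soon as step 2 has used more than $10n$ operations, abandon step 2 and take $\hat\alpha=u$.

\item The estimate $\hat\mu_n$ is $\check\mu_{\hat\alpha,n}$, computed from fresh draws.
\end{enumerate}

\section{Examples}\label{sec:examples}

\subsection{Singular function}

Let $p$ be Gaussian on $\mathbb R^d$ and $f(x)=\|x-x_0\|^{-\gamma}$ with $0<\gamma<d/2$. Take a list of Gaussian proposals with various centers and scales, as in \citet{ho}. The narrow ones have infinite variance. If $p/q_j$ is bounded, then $w_j$ has a power law tail of index $d/\gamma$, and $M_{j,k}$ is of order $k^{\gamma/d}$. Theorem~\ref{thm:single} gives standard deviation at most $\sigma_j/\sqrt n+O(k^{\gamma/d-1})$, with a constant that does not depend on the rest of the list. By Theorem~\ref{thm:everylaw}, no method of cost $O(Jk)$ can guarantee a smaller order of error from this weight distribution alone.

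\subsection{Rare event}

Let $f$ be the indicator of a union of failure modes $A_1,\dots,A_J$, and let $q_j$ be $p$ conditioned on $A_j$. Then $\uv=\mu$ and $v_\alpha=\mu/\sum_j\alpha_j1_{A_j}$. Suppose that an unknown set of $s$ modes accounts for all but a fraction $\delta$ of $\mu$. Apply Theorem~\ref{thm:mixture} with $t^2=2s\mu^2$, and with $\alpha$ the average of $u$ and the uniform distribution on those modes. This gives
$$
\frac{\var(\hat\mu_n)}{\mu^2}\le C\Bigl(\frac{s+J\delta}n+\frac{sJ^2}{n^2}\Bigr).
$$
The algorithm of \citet{klm} takes $O(J/\varepsilon^2)$ operations for relative error $\varepsilon$, and \citet{blnrw} show that this is optimal for general unions. When $s$ of the sets cover the union, the cost falls to \eqref{eq:complexity}. For $s\ge2$ the hard problems in the proof of Theorem~\ref{thm:minimax} are unions of this kind.

\section{Discussion}\label{sec:discussion}

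We have shown that the length of the list need only enter the cost of multiple importance sampling through a search term. For sparse mixtures with bounded weights we have found the exact order of the total cost.

Earlier work mostly treats the choice of $\alpha$ and the cost of $q_\alpha$ separately. Besides \citet{ho}, the weights are adapted by \citet{dgmr} and \citet{ltc}, whose guarantees are asymptotic with $J$ fixed. \citet{bckl} prove regret bounds for mixtures in finite sums with bounded terms. These methods evaluate the whole mixture at each point. \citet{ngss} use bandit algorithms to choose among unbiased estimators, under tail conditions on every estimator in the list. Cheaper substitutes for the balance heuristic, based on subsets or pairs of proposals, are given by \citet{emlb}, \citet{me} and \citet{hklwl}. We are not aware of a bound like Theorem~\ref{thm:single} or~\ref{thm:mixture} for any of these methods.

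Several ingredients are borrowed. The trial is adapted from \citet{klm} and the bandit update from \citet{ab}. The keys in the proof of Lemma~\ref{lem:scale} are those of priority sampling \citep{dlt}. Truncated weights are studied by \citet{ion}. Spending more on the later rounds of an elimination scheme, to avoid a factor of $\log J$, is a device of \citet{frpu} and \citet{emm}. Our lower bounds share with that of \citet{blnrw} the idea of making overlaps between sets slow to detect.

The results have limits. The constants are large, and we report no numerical experiments. Definition~\ref{def:cost} does not count arithmetic, and Section~\ref{sec:bandit} as written recomputes $J$ probabilities per trial. The lower bounds treat points and densities as black boxes, so they do not apply to methods that exploit a known form for the $q_j$. Finally, Theorem~\ref{thm:mixture} competes with a mean square. We do not know whether a similar search cost suffices to compete with the variance of the best sparse mixture with control variates, which can be much smaller.

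\section{Proofs}\label{sec:proofs}

We write $\|X\|=(\e X^2)^{1/2}$. A geometric variable on $\{1,2,\dots\}$ with success probability $a$ is denoted $\geo(a)$. It has mean $1/a$ and satisfies
\begin{equation}\label{eq:geo}
a^{-2}\le\e\,\geo(a)^2\le2a^{-2},\quad
\e\,\geo(a)^4\le24a^{-4},\quad
\Pr\bigl(\geo(a)\ge\tfrac1{2a}\bigr)\ge\tfrac12.
\end{equation}
When $\nu=0$ all of our estimators return $0$, so we may assume that $\nu>0$.

\subsection{Proof of Lemma~\ref{lem:scale}}\label{pf:scale}

Draw $I\sim\alpha$, $x\sim q_I$ and $U$ uniform on $(0,1)$. Define the key
$$
\kappa=\frac{U\alpha_Iq_I(x)+\sum_{j<I}\alpha_jq_j(x)}{|g(x)|},
$$
with $\kappa=\infty$ if $g(x)=0$. Given $x$, the numerator is uniform on $(0,q_\alpha(x))$. So for finite $\tau$,
$$
\Pr(\kappa\le\tau)=H(\tau):=\int\min(q_\alpha,\tau|g|)\rd x\le\tau\nu .
$$
Let $H(\infty)$ be the limit of this continuous function.

Take $J$ independent keys, let $\tau$ be the second smallest, and put $c=1/(J\tau)$. By the quantile transform, $H(\tau)\le B$ with equality if $\tau<\infty$, where $B$ is the second smallest of $J$ uniform variables. Now $\e B=2/(J+1)$ and $\e(1/B)=J$. Hence $\e c\le\e(\nu/(JB))=\nu$, and the integral in the lemma, which equals $JH(\tau)$, has mean at most $2$.

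To find $\tau$, build the numerators one term at a time in the order $j=I,I-1,\dots,1$. A key with $g(x)=0$ is finished at once. Always advance the unfinished key with the smallest partial value. Stop when two finished keys are no larger than every unfinished partial value.

Key $i$ is advanced only while its partial value is at most $\tau$. Moreover $\tau\le\tau_i$, the second smallest of the other keys, taken to be $\infty$ if $J=2$. So for $l<I$, the density $q_l$ is evaluated at the $i$th point only if the numerator exceeds $\sum_{j\le l}\alpha_jq_j$ by an amount in $(0,\tau_i|g|]$. Since $\tau_i$ is independent of that point, this has probability at most $\e H(\tau_i)\le2/J$. Summing over $i$ and $l$ gives at most $2J$ expected evaluations, in addition to the $3J$ operations that start the keys. $\Box$

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{pf:fixed}

Let $W_c$ be $W$ with $\nu$ replaced by $c$ in \eqref{eq:W}, and let $W_0=\ms$. Then $W_c\le\max(1,c/\nu)W$.

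Condition on $c>0$. Given $I=j$, the accepted point has subprobability density $\min(q_j,|g|/c)=|g|a_j/c$. Given an accepted $x$, the count is $\geo(a_\alpha(x))$. For $Y=c\,\sgn(g(x))R$ it follows that $\e Y=\mu$, $\e|Y|=\nu$ and
$$
\e Y^2\le2c\int\frac{|g|}{a_\alpha}\rd x=2W_c(\alpha).
$$
A trial uses on average at most
$$
3+\int\frac{|g|a_\alpha}c\min\Bigl(\frac1{a_\alpha},J\Bigr)\rd x\le3+\int\min\Bigl(\frac{|g|}c,Jq_\alpha\Bigr)\rd x
$$
operations. For $c=0$ and $Y=g/q_\alpha$, the same moment bounds and the same final bound on the cost hold. Averaging over $c$ with Lemma~\ref{lem:scale} completes the proof. $\Box$

\subsection{Proof of Theorem~\ref{thm:single}}\label{pf:single}

The opponent of a good proposal can have an arbitrarily large threshold $t_j$. We need error bounds in which the penalty $t_j/k$ in its score absorbs that threshold.

\begin{lemma}\label{lem:moments}
Let $Z$ be a finite sum of independent variables with values in $[0,b]$, let $d=\e Z$, and let $0<\eta\le1$. Then
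\begin{align*}
&\text{\rm(a)}\ \ \|(Z-d-b/\eta)_+\|\le3\eta d, &&\text{\rm(b)}\ \ \|((1-\eta)d-Z)_+\|\le b/\eta,\\
&\text{\rm(c)}\ \ \|\sqrt Z-\sqrt d\|\le\sqrt b, &&\text{\rm(d)}\ \ \|(\sqrt d-\sqrt Z)_+^2\|\le2b.
\end{align*}
\end{lemma}
\begin{proof}
We may assume that $d>0$. We have $\var(Z)\le bd$ and $\e(Z-d)^4\le3b^2d^2+b^3d$. Part (c) follows from $|\sqrt Z-\sqrt d|\le|Z-d|/\sqrt d$.

If $d\ge b$ then $\|(Z-d)^2\|\le2bd$. This gives (d). It also gives (a) and (b), because $(y-a)_+\le y^2/(4a)$ for $a>0$.

If $d<b$ then the variables in (b) and (d) are at most $b$. For (a), let $X_r$ be the summands and put $T=\sum_{r\ne r'}X_rX_{r'}\ge Z(Z-b)$. When $Z>b/\eta$ we have $Z-b/\eta\le Z-b\le\eta T/b$. Expanding the square gives $\e T^2\le d^4+4bd^3+2b^2d^2\le7b^2d^2$, which proves (a).
\end{proof}

Given the thresholds, let $\tilde\sigma_j$ be the standard deviation of $\tilde w_j$ under $q_j$. Define
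$$
\delta_j=\int(|g|-h_j)\rd x,\qquad
\rho_j=\delta_j+\frac{t_j}k,\qquad
\Psi_\lambda(j)=\frac{\tilde\sigma_j}{\sqrt{n'}}+\lambda\rho_j.
$$

\begin{lemma}\label{lem:match}
Let $i$ be either contestant in a match of round $\ell$, and let $i'$ be the winner. Conditionally on everything before the match,
$$
\|\Psi_{\Lambda_\ell}(i')\|\le(1+\eta_\ell k/n')\,\Psi_{\Lambda_{\ell-1}}(i).
$$
\end{lemma}
\begin{proof}
Let $j$ be the opponent, and write $\eta=\eta_\ell$ and $\lambda=\lambda_\ell$. Put $d_i=\e\hat d_i=\int(h_j-h_i)_+\rd x$, and define $d_j$ likewise. Then
$$
\delta_i-d_i=\delta_j-d_j=\int\bigl(|g|-\max(h_i,h_j)\bigr)\rd x=:d_0\ge0.
$$
Define
\begin{align*}
E_1&=(\hat d_i-d_i-\eta t_j/k)_+, & E_2&=((1-\eta)d_j-\hat d_j)_+,\\
E_3&=\frac{|\hat\sigma_i-\tilde\sigma_i|}{\sqrt{n'}}, &
\xi&=\frac k{t_j}\Bigl(\frac{\tilde\sigma_j-\hat\sigma_j}{\sqrt{n'}}-\frac{\eta t_j}k\Bigr)_+,
\end{align*}
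with $\xi=0$ if $t_j=0$. Apply the four parts of Lemma~\ref{lem:moments} in order, with $b=t_j/m$, $t_i/m$, $2t_i^2/m$ and $2t_j^2/m$. Since $m=k/\eta^2$ and $n'\ge2k$,
$$
\|E_1\|\le3\eta\delta_i,\quad
\|E_2\|\le\frac{\eta t_i}k,\quad
\|E_3\|\le\frac{\eta t_i}k,\quad
\|\xi\|\le\frac{k^2\|(\tilde\sigma_j-\hat\sigma_j)_+^2\|}{4\eta n't_j^2}\le\frac{\eta k}{n'}.
$$
Let $X=\Psi_\lambda(i)+\lambda(E_1+E_2)+E_3$. It is independent of $\xi$, and since $\lambda\ge1$,
$$
\|X\|\le\Psi_{\lambda(1+3\eta)}(i)=\Psi_{\Lambda_{\ell-1}}(i).
$$

Suppose that $j$ wins. Add $\lambda d_0$ to both scores and use the definitions of $E_1$, $E_2$ and $E_3$. This gives
$$
\hat\sigma_j/\sqrt{n'}+\lambda(1-\eta)\rho_j\le X.
$$
Because $\lambda(1-\eta)\ge1$, we get $t_j/k\le X$. Therefore $\tilde\sigma_j/\sqrt{n'}\le\hat\sigma_j/\sqrt{n'}+\eta\rho_j+\xi X$. As $\Lambda_\ell=\lambda(1-2\eta)\le\lambda(1-\eta)-\eta$, we conclude that $\Psi_{\Lambda_\ell}(i')\le(1+\xi)X$. The same inequality is immediate if $i$ wins. Taking norms finishes the proof.
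\end{proof}

Now we prove the theorem. Round $\ell$ has at most $J2^{1-\ell}$ matches, each using at most $Ck(\ell+1)^4$ operations. Steps 1 and 2 therefore cost at most $CJk$. By Lemma~\ref{lem:fixed}, step 3 costs at most $3n+CJk$. Given steps 1 and 2, the estimate has mean $\mu$ and absolute mean at most $\nu$, so it is unbiased.

Fix a valid $j$ with $\sigma_j<\infty$ and write $M=M_{j,k}$. Truncation is a contraction, so $\tilde\sigma_j\le\sigma_j$. Let $y_1,y_2,\dots$ be independent copies of $|w_j|$ under $q_j$, and let $y_r^*=\max(y_1,\dots,y_r)$. For $r\ge k$, a random subset of $k$ of the first $r$ values contains their maximum with probability at least $k/r$. Thus $\|y_r^*\|^2\le rM^2/k$. By symmetry,
\begin{align}
\e\bigl[y_{k+1}(y_{k+1}-y_k^*)_+\bigr]&\le\frac{\|y_{k+1}^*\|^2}{k+1}\le\frac{M^2}k,\label{eq:top1}\\
\e\delta_j^2=\e\bigl[(y_{k+1}-y_k^*)_+(y_{k+2}-y_k^*)_+\bigr]&\le\|y_{k+2}^*\|^2\Big/\binom{k+2}2\le\frac{2M^2}{k^2}.\notag
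\end{align}
Hence $\|\rho_j\|\le(1+\sqrt2)M/k$.

Apply Lemma~\ref{lem:match} along the path of the tournament that starts at $j$. Its inequality also holds for a bye. Since $\sum_\ell\eta_\ell<0.65$,
\begin{equation}\label{eq:winner}
\|\Psi_1(\hat\jmath)\|\le e^{0.65k/n'}\Bigl(\frac{\sigma_j}{\sqrt{n'}}+25(1+\sqrt2)\frac Mk\Bigr)\le\frac{\sigma_j}{\sqrt n}+85\frac Mk.
\end{equation}
The last step uses $n/n'\le e^{-2k/n'}$ and $e^{0.325}<1.4$.

The remainder satisfies $|\tilde g|\le|g|$ and $\int|\tilde g|\rd x=\delta_{\hat\jmath}\le\nu\le M$. For any $t\ge0$,
$$
\int\frac{\tilde g^2}Q\rd x\le\int|\tilde g|\,|w_j|\rd x\le t\delta_{\hat\jmath}+\e\bigl[y_1(y_1-t)_+\bigr].
$$
Averaging over $t$ distributed as $y_k^*$ and using \eqref{eq:top1} bounds this by $M\delta_{\hat\jmath}+M^2/k$. By Lemma~\ref{lem:fixed} and \eqref{eq:sandwich}, the variance of $\tilde\mu_{n,k}$ given steps 1 and 2 is at most
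$$
\frac{\tilde\sigma_{\hat\jmath}^2}{n'}+\frac4k\Bigl(\int\frac{\tilde g^2}Q\rd x+\delta_{\hat\jmath}^2\Bigr)
\le\frac{\tilde\sigma_{\hat\jmath}^2}{n'}+\frac{8M\delta_{\hat\jmath}}k+\frac{4M^2}{k^2}
\le\Bigl(\Psi_1(\hat\jmath)+\frac{4M}k\Bigr)^2.
$$
Take expectations and use \eqref{eq:winner}. $\Box$

\subsection{Proof of Theorem~\ref{thm:everylaw}}\label{pf:everylaw}

Let $F^{-1}$ be the quantile function of $P$ and let $\delta=1/(4k)$. The sample space consists of $A=(0,1-\delta)$ and $J-1$ disjoint copies $A_1,\dots,A_{J-1}$ of $(1-\delta,1)$. For $l<J$ let $q_l$ be uniform on $A\cup A_l$, and let $q_J$ be uniform on $A$. Put $g_0=F^{-1}1_A$ and $g_l=F^{-1}1_{A\cup A_l}$.

For $g_l$, the weight of $q_l$ has distribution $P$. For $g_0$, the weight of $q_J$ is $(1-\delta)F^{-1}$ at a uniform point of $A$. It is stochastically no larger than $P$ and has variance at most $(1-\delta)\sigma^2$. So all of these problems qualify.

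Under $g_0$, some $q_l$ with $l<J$ is sampled at most $Jk/(J-1)\le2k$ times on average. With probability at least $1/2$ no point falls in $A_l$, and then the runs for $g_0$ and $g_l$ coincide. The two integrals differ by $\Delta=\int_{1-\delta}^1F^{-1}$. Hence one of the two mean squared errors is at least $\Delta^2/8$. Finally $m_k\le F^{-1}(1-\delta)+k\Delta\le5k\Delta$, and $5\sqrt8<15$. $\Box$

\subsection{Proof of Theorem~\ref{thm:mixture}}\label{pf:mixture}

We begin with a bound that holds on every sample path.

\begin{lemma}\label{lem:bandit}
If step 2 is run to completion, then $\max_jG_j\le4J+8\sum_{i=1}^nR_i^2$.
\end{lemma}
\begin{proof}
For $\beta>0$ let
$$
\Phi_\beta(G)=\max_{\omega\in S}\sum_j\bigl(\omega_jG_j+2\beta\sqrt{\omega_j}\bigr)
=\min_{z>\max_jG_j}\Bigl(z+\sum_j\frac{\beta^2}{z-G_j}\Bigr).
$$
The two expressions agree by the inequality of arithmetic and geometric means, with equality at $\omega_j=\beta^2/(z-G_j)^2$. Trial $i$ uses these optimizers for $\beta=\beta_i=2\sqrt J\,b_i$.

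Put $X=\min(R_i^2,b_i)$ and $I=I_i$, and let $y=X/\alpha_I^{(i)}$ be the increment of $G_I$. Since $\alpha^{(i)}_I\ge\sqrt{\omega_I/J}$, we have $y\le\beta_i/(2\sqrt{\omega_I})=(z-G_I)/2$. Keeping $z$ fixed in the second expression shows that the update raises $\Phi_{\beta_i}$ by at most $2\omega_Iy\le4X$.

By the first expression, $\Phi_\beta(0)=2\sqrt J\beta$, and raising $\beta$ by an amount $h$ raises $\Phi_\beta$ by at most $2\sqrt J\,h$. The $\beta_i$ are nondecreasing, so at the end
$$
\max_jG_j\le\Phi_{\beta_n}(G)\le4Jb_n+4\sum_iR_i^2\le4J+8\sum_iR_i^2.\qedhere
$$
\end{proof}

Steps 1 and 4 each cost at most $10n$, and step 2 uses at most $10n+J+3$ operations. The total is at most $35n$. We always have $\hat\alpha_j\ge1/(2J)$. So by Lemma~\ref{lem:fixed}, $\hat\mu_n$ is unbiased and
\begin{equation}\label{eq:final}
\var(\hat\mu_n)\le4\,\e W(\hat\alpha)/n.
\end{equation}
Fix $t>0$ and $\alpha$ with $W(\alpha)<\infty$. Define
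$$
V=\frac Jn\int|g|\,\uv\rd x
\quad\text{and}\quad
V_t=\frac Jn\int_{\uv\,v_\alpha>t^2}|g|\,\uv\rd x.
$$
Both are finite by \eqref{eq:sandwich}.

\paragraph{Failures.}
Say that the search fails if $c\notin[\nu/2,2\nu]$ or step 2 is abandoned. Lemma~\ref{lem:fixed} and \eqref{eq:sandwich} give $\var(c)\le4V$, so the first event has probability at most $16V/\nu^2$. Given $c\ge\nu/2$, each trial uses at most $J+3$ operations, with conditional mean at most $3+\nu/c\le5$. By Chebyshev's inequality for martingales, step 2 is then abandoned with probability at most $5n(J+3)/(5n)^2\le J/n\le V/\nu^2$.

We always have $W(\hat\alpha)/n\le2V$ by \eqref{eq:sandwich}. Failures therefore contribute at most $8V\min(1,17V/\nu^2)$ to \eqref{eq:final}. Where $\uv\,v_\alpha\le t^2$ we have $\uv\le t$, so $V\le V_t+Jt\nu/n$. Thus either $V\le2V_t$ or $V\le2Jt\nu/n$. In both cases the contribution is at most $C(V_t+J^2t^2/n^2)$.

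\paragraph{Reduction to the trials.}
Now condition on $c\in[\nu/2,2\nu]$, and let step 2 run to completion regardless of its cost. Let $\bar\alpha$ be the average of the $\alpha^{(i)}$. It equals $\hat\alpha$ unless the search fails. Define
$$
\rd\pi=\frac{|g|}c\rd x,\qquad
F(\omega)=\int\frac{\rd\pi}{a_\omega}=\frac{W_c(\omega)}{c^2},\qquad
\bar a=\min\Bigl(1,\sum_ja_j\Bigr),
$$
and write $a^{(i)}$ for $a_{\alpha^{(i)}}$. Then $a_\alpha\le\bar a$ and $a^{(i)}\ge\bar a/(2J)$. The functions $c/a_\omega$ and $c/\bar a$ are within a factor of $2$ of $v_\omega$ and $\uv$ respectively.

Put $\tau=2t/c$, $\theta=512J\tau^2$ and $D=\{\bar a\,a_\alpha\ge\tau^{-2}\}$. Outside $D$ we have $\uv\,v_\alpha>t^2$, so
\begin{equation}\label{eq:gamma}
\Gamma:=\int_{D^c}\frac{\rd\pi}{\bar a}\le\frac{2nV_t}{Jc^2}.
\end{equation}
On $D$ we have
\begin{equation}\label{eq:onD}
1/a^{(i)}\le2J\tau
\quad\text{and}\quad
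\theta a_\alpha\ge256/a^{(i)}.
\end{equation}
Let $F_i=\int_D\rd\pi/a^{(i)}$ and $A=\e\sum_iF(\alpha^{(i)})$. Then $A$ is finite because $V$ is, and
\begin{equation}\label{eq:A}
A\le\e\sum_iF_i+2Jn\Gamma.
\end{equation}
As in Section~\ref{pf:fixed}, for any $\varphi\ge0$ with $\varphi(0)=0$,
\begin{equation}\label{eq:law}
\e[\varphi(R_i)\mid\text{past},\,I_i=j]=\int a_j\,\e\varphi\bigl(\geo(a^{(i)})\bigr)\rd\pi.
\end{equation}
In particular $\e\sum_iR_i^2\le2A$. Call trial $i$ \emph{early} if $b_i<\theta$ and \emph{late} otherwise. This is determined by the past.

\paragraph{Early trials.}
These form an initial segment. The sum of $R_i^2$ over all but the last of them is at most $J\theta$. Hence $\sum_{\text{early}}R_i^2\,1\{R_i^2\le J\theta\}\le2J\theta$. By \eqref{eq:geo}, \eqref{eq:onD} and \eqref{eq:law},
$$
\e\bigl[R_i^2\,1\{R_i^2\le J\theta\}\mid\text{past}\bigr]
\ge\int_D\frac1{a^{(i)}}\Bigl(1-\frac{24}{J\theta\,(a^{(i)})^2}\Bigr)\rd\pi\ge\frac{F_i}2.
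$$
Therefore $\e\sum_{\text{early}}F_i\le4J\theta$.

\paragraph{Late trials.}
Let $\gamma_i=\int a_\alpha\,\e\min(\geo(a^{(i)})^2,b_i)\rd\pi\ge0$. By \eqref{eq:law}, this is the conditional mean increment of $\sum_j\alpha_jG_j$ in trial $i$. Lemma~\ref{lem:bandit} gives $\e\sum_i\gamma_i\le4J+16A$.

For $a>0$ we have $a_\alpha/a^2\ge256/a-128^2/a_\alpha$. Together with \eqref{eq:geo} and \eqref{eq:onD}, this shows that in a late trial
$$
\gamma_i\ge\frac18\int_D\min\Bigl(\frac{a_\alpha}{(a^{(i)})^2},\,\theta a_\alpha\Bigr)\rd\pi\ge32F_i-2048F(\alpha).
$$
Therefore $\e\sum_{\text{late}}F_i\le64nF(\alpha)+J/8+A/2$.

\paragraph{Conclusion.}
Insert both bounds into \eqref{eq:A} and solve for $A$. By convexity of $F$,
$$
\e F(\bar\alpha)\le\frac An\le128F(\alpha)+\frac14+4096\frac{J^2\tau^2}n+4J\Gamma.
$$
The term $1/4$ can be absorbed because $F(\alpha)\ge\nu/c\ge1/2$. Multiply by $c^2/n$ and use \eqref{eq:gamma}, along with $W/2\le W_c\le2W$. We get
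$$
\frac{\e W(\bar\alpha)}n\le C\Bigl(\frac{W(\alpha)}n+\frac{J^2t^2}{n^2}+V_t\Bigr).
$$
With \eqref{eq:final} and the bound for failures, this proves \eqref{eq:mixture}. $\Box$

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{pf:minimax}

On $\mathcal C_{J,s}$ we have $\nu\le1$ and $\uv\le1$. By \eqref{eq:sparse}, some $\alpha'$ has $v_{\alpha'}\le2s$, and hence $W(\alpha')\le2s$. Theorem~\ref{thm:mixture} with $t^2=2s$ gives variance at most $C(s/n+sJ^2/n^2)$. Also \eqref{eq:safe} gives $CJ/n$. This proves the upper bound.

For the lower bound, we simulate a given algorithm of cost at most $N$ while consulting very little of the problem. We use one observation twice. Suppose that independent symbols, uniform on $\{1,\dots,r\}$, can be examined only by tests of the form ``does this symbol equal $a$?'' Call the first successful test of a symbol a \emph{hit}. If the expected number of tests is at most $N$, then
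\begin{equation}\label{eq:hits}
\e(\text{number of hits})\le4N/r.
\end{equation}
Indeed, a test of a symbol with fewer than $r/2$ earlier failures is a hit with conditional probability at most $2/r$. On average, at most $2N/r$ symbols reach $r/2$ failures.

In the constructions below, any unused places in the list are filled with copies of the first proposal.

\paragraph{The term $s/N$.}
Let $s\ge2$ and $r=\lfloor s/2\rfloor$. Take $2r$ proposals indexed by $(\gamma,a)$, with group $\gamma\in\{0,1\}$ and $a\in\{1,\dots,r\}$. For $0<\theta<1$, there is a common region of measure $1-\theta$ whose points carry independent uniform symbols $(y_0,y_1)$. Each proposal also has a private region of measure $\theta/r$. Let $q_{(\gamma,a)}$ equal $r$ on $\{y_\gamma=a\}$ and on its private region, and $0$ elsewhere. Let $g=1/2$ on all of these regions. Then $g$ is at most the equal mixture of the $2r$ proposals, whatever the value of $\theta$, and $\mu=(1+\theta)/2$.

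To simulate a draw from $(\gamma,a)$, create a hidden symbol $y_{1-\gamma}$ and a hidden coin, which with probability $\theta$ makes the point private. The values of $g$ and of the densities in group $\gamma$ are known without looking at either. A density in the other group is $0$ unless its index matches the symbol, and only then must the coin be read. By \eqref{eq:hits}, the algorithm yields an estimate of $\theta$ from at most $4N/r$ coins on average.

Compare $\theta=1/2$ with $\theta=1/2+\Delta$, where $\Delta=\frac14\sqrt{r/N}\le\frac14$. Each coin contributes Kullback--Leibler divergence $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. By Wald's identity the total is at most $1$. By Pinsker's inequality the total variation distance between the two laws of the estimate is at most $1/\sqrt2$. So one of the two mean squared errors is at least $\Delta^2/C$, which is of order $s/N$.

For $s=1$, let $q_1$ be uniform on a set of measure $1$, and let $g$ be the indicator of a subset of measure $\theta$. The same comparison applies with $r=1$. In both cases $\alpha$ is fixed and may be revealed.

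\paragraph{The search term.}
It remains to prove a lower bound of order $\min(sJ^2/N^2,J/N)$. For $s=1$ this is Theorem~\ref{thm:everylaw}, with $P$ the point mass at $1$ and $k=\lceil N/J\rceil$.

For $s\ge2$ let $r=\lfloor\min(s/2,N/J)\rfloor\ge1$. Take groups $\gamma=0,\dots,m$ of $r$ proposals each, where $m+1=\lfloor J/r\rfloor\ge2$. There are $J'=mr\ge J/3$ proposals outside group $0$. Give them independent marks $\xi_j\in\{0,1\}$ with $\Pr(\xi_j=1)=\phi=r/(100J')$, and give group $0$ the mark $0$. Let $K=\sum_j\xi_j$ and $\theta=rJ'/(16N)\le1/16$.

The common region now has measure $1$. Its points carry, independently for each group, a uniform symbol $y_\gamma$ and an independent bit $e_\gamma$ that equals $1$ with probability $\theta$. For $j=(\gamma,a)$, let $q_j=r$ on $\{y_\gamma=a,\ e_\gamma\xi_j=0\}$. If $\xi_j=1$, also let $q_j=r$ on a private region of measure $\theta/r$. Elsewhere $q_j=0$. Let $g=1/2$ on the common region and the $K$ private regions, so that
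$$
\mu=\frac12\Bigl(1+\frac{\theta K}r\Bigr).
$$
If $K\le r$, then $g$ is at most the equal mixture of group $0$ and the marked proposals, and the problem is in $\mathcal C_{J,s}$.

To simulate a draw from $j=(\gamma,a)$, create a point of the common region with $y_\gamma=a$, keeping its bits and its other symbols hidden. It stands for a private point if $e_\gamma\xi_j=1$. In either case $g=1/2$, $q_j=r$, and the other densities of group $\gamma$ vanish. For $j'=(\gamma',a')$ with $\gamma'\ne\gamma$, the density $q_{j'}$ equals $r$ exactly when
$$
y_{\gamma'}=a',\qquad e_\gamma\xi_j=0\qquad\text{and}\qquad e_{\gamma'}\xi_{j'}=0.
$$
The simulator reads the two bits only after a hit, and reads a mark only if the corresponding bit is $1$. Each newly read bit is $1$ with conditional probability $\theta$, and each bit is tied to a single mark. By \eqref{eq:hits}, the expected number of marks read is at most $8\theta N/r=J'/2$.

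Convert the algorithm's estimate of $\mu$ to an estimate $\hat K$ of $K$ and truncate it to $[0,r]$. Truncation cannot increase the error when $K\le r$. Given everything the simulator has seen, the unread marks are still independent with mean $\phi$. With $\lambda=\phi J'=r/100$, it follows that
$$
\e(\hat K-K)^2\ge\phi(1-\phi)J'/2\ge0.49\lambda.
$$
The problems with $K>r$ contribute little. Since $\Pr(K=l)\le\lambda^l/l!$,
$$
\e\bigl[(\hat K-K)^2;K>r\bigr]\le\sum_{l>r}\frac{l^2\lambda^l}{l!}\le2\lambda^2\sum_{l\ge r-1}\frac{\lambda^l}{l!}\le2\lambda r\Bigl(\frac e{100}\Bigr)^r\le0.06\lambda.
$$
So on some problem with $K\le r$, the mean squared error for $\mu$ is at least
$$
0.43\,\lambda\Bigl(\frac\theta{2r}\Bigr)^2\ge\frac{rJ^2}{CN^2}.
$$
By the choice of $r$ this is of order $\min(sJ^2/N^2,J/N)$. The larger of that quantity and $s/N$ is at least $\rho/2$, which completes the proof. $\Box$

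\end{document}
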